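# A Short Proof of Correctness and Probabilistic Completeness for Learn-To-Propagate Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** L2P-DR-Forest, introduced by Figueiredo, Banse, Ho, Jungers, Lahijanian and Laurenti, plans from data for stochastic systems with Lipschitz dynamics on bounded state and control sets. Their main theorem states that the planner terminates almost surely and that its output satisfies the chance constraints with the prescribed confidence. It assumes a robustly feasible problem, sub-Gaussian noise, a nondegenerate control set, exploration probabilities in $(0,1)$, and suitably growing batches of i.i.d. data. We give a shorter, self-contained proof for the same algorithm under the same hypotheses. A one-sided inequality between measures replaces the original calculus of mixtures. A single run of consecutive stages, started from the empty controller, replaces the analysis of the forest's progress and the conditional Borel–Cantelli lemma. The argument also shows that the probability of needing more than $s$ stages decays at least polynomially in $s$.

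## 1 Introduction

A sampling-based planner for an uncertain system should offer two guarantees: its plans should be safe, and it should find a plan whenever a sufficiently robust one exists. Both are harder to obtain when the distributions are known only through samples, because the test that accepts a node is then itself random.

Figueiredo et al. [1] establish both guarantees for L2P-DR-Forest, which learns Wasserstein ambiguity sets and propagates them through nonlinear dynamics. The proof of their main theorem [1, Thm. 4] rests on a learning theorem imported from [2], a proposition extending it, a correctness theorem and five lemmas. It writes each state distribution as a mixture whose weight is tracked in an interval. It passes the feasibility margin to the acceptance test through an auxiliary mixture and convexity of the transport cost. It then follows the deepest node aligned with a feasible controller, and concludes with Lévy's extension of the Borel–Cantelli lemma.

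In this paper, we derive the same theorem from two short lemmas. Our contributions are:

- **A simpler invariant.** We keep only the inequality $P\ge(1-p)\mu$, where $P$ is the true distribution, $\mu$ lies in the stored Wasserstein ball, and $p$ is the stored upper bound on the escaped mass. Propagation amounts to multiplying two such inequalities. The same inequality shows that the acceptance test is sound and, on a bounded state space, nearly exact.
- **A termination argument that ignores the progress of the search.** At any late stage $s$, with probability at least $a/s$, the planner goes back to the empty controller and finishes within $\bar H$ consecutive stages. Here $\bar H$ is the length of a robustly feasible controller and $a>0$ is a constant. Multiplying the failure probabilities gives termination, along with a polynomial tail bound that is not stated in [1].
- **A self-contained treatment.** We use no result of [1] or [2]. Beyond elementary facts about couplings, we need only the coverage of Clopper–Pearson intervals and Hoeffding's inequality.

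**Related Works.** The closest work is [1], which contains the only earlier proof we know. The algorithm and the two theorems, apart from the tail bound, are theirs. We also retain their union bound over stages, their estimates for the consistency of the learner, and their use of the first iteration of a stage together with the divergence of $\sum 1/s$. The maximal-coupling construction behind the learned radius is due to [2]. A complete planner with learned ambiguity tubes for linear or linearizable systems appears in [3].

For deterministic systems, completeness is usually proved by advancing along a reference trajectory, as in [4] for uniform node selection and in [5] for RRT. Our argument instead follows the familiar analysis of restarted randomized algorithms [6], using restarts that the planner already performs. A measure $\mu$ with $P\ge(1-p)\mu$ is known in statistics as a *trimming* of $P$, and its relation to mixtures is well understood [7]. Trimmings have been used in distributionally robust optimization [8]. Bounding a Wasserstein distance by the diameter and the displaced mass is also standard [9, Ch. 6].

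## 2 Preliminaries

**Notation.** We write $[M]=\{1,\dots,M\}$ and let $\mathcal P(\mathcal Y)$ be the set of Borel probability measures on $\mathcal Y$. The push-forward of $P$ by $g$ is $g\#P$, and $P|_C$ is $P$ conditioned on $C$. Inequalities between measures hold setwise. The constant $\kappa$ satisfies $\|x\|\le\kappa\|x\|_\infty$ on the state and noise spaces. Probability over the data and the planner's random draws is denoted by $\Pr$.

**Wasserstein distance.** Fix $\rho\ge1$. The metric $\mathbb W(P,Q)$ is the minimum of $(\mathbb E\|X-Y\|^\rho)^{1/\rho}$ over couplings $X\sim P$, $Y\sim Q$. The ball $\mathbb B_\epsilon(P)$ consists of the distributions $Q$ on the state space, or on the noise space as appropriate, with $\mathbb W(P,Q)\le\epsilon$.

A *maximal coupling* of probability vectors $v,q$ is a nonnegative matrix $\gamma$ with row sums $v$, column sums $q$ and $\gamma_{ii}=\min\{v_i,q_i\}$. One always exists: fill the diagonal and couple the remainders arbitrarily. Its off-diagonal mass is $\sum_i(v_i-q_i)^+$.

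**Clopper–Pearson intervals.** For $\alpha\in(0,\frac12)$ and $z$ successes in $m\ge1$ trials, let
$$I_\alpha(z,m)=\{\theta\in[0,1]:\ \Pr(\mathrm{Bin}(m,\theta)\ge z)\ge\alpha,\ \ \Pr(\mathrm{Bin}(m,\theta)\le z)\ge\alpha\}.$$
If $z\sim\mathrm{Bin}(m,\theta)$, this interval misses $\theta$ with probability at most $2\alpha$ [10]. Hoeffding's inequality [11] bounds one of the two tails by $\exp(-2m(\theta-z/m)^2)$. Hence
$$|\theta-z/m|\le\sqrt{\ln(1/\alpha)/(2m)}\qquad\text{for all }\theta\in I_\alpha(z,m).\tag{1}$$

## 3 Problem Formulation

The setting is that of [1]. The system is
$$x_{k+1}=f(x_k,u_k,\omega_k),\qquad x_0\sim P_0,\quad\omega_k\sim P_\omega,$$
where $f:\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$ and $\mathcal W\subseteq\mathbb R^w$. The state set $\mathcal X\subset\mathbb R^d$ and the Euclidean control set $\mathcal U$ are bounded, and we put $D=\operatorname{diam}\mathcal X$. The map $f$ is $L$-Lipschitz for the sum of the three norms. The planner uses a Lipschitz constant $L_u\le L$ of $f_u=f(\cdot,u,\cdot)$.

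**Assumption 1.** The noise is i.i.d. and independent of $x_0$. The distributions $P_0$ and $P_\omega$ have finite $\rho$-th moments, and the planner sees them only through two independent sequences of i.i.d. samples.

For a controller $\boldsymbol u=(u_0,\dots,u_{k-1})$, let $P^{\boldsymbol u}$ be the law of $x_k$. The empty controller gives $P_0$, and $P^{(\boldsymbol u,u)}=f_u\#(P^{\boldsymbol u}\otimes P_\omega)$.

**Problem 1.** Given Borel obstacle and target sets $\mathcal O,\mathcal T\subseteq\mathcal X$ and $\varepsilon_{\mathcal O},\varepsilon_{\mathcal T},\beta\in(0,1)$, find a controller $(u_0,\dots,u_{H-1})$ such that, with confidence $1-\beta$,
$$P^{(u_0,\dots,u_{k-1})}(\mathcal O)\le\varepsilon_{\mathcal O}\quad\forall k\in[H],\qquad P^{(u_0,\dots,u_{H-1})}(\mathcal X\setminus\mathcal T)\le\varepsilon_{\mathcal T}.\tag{2}$$

## 4 The Learn-To-Propagate Planner and Its Guarantees

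We recall each component of the planner and state what we need from it. The proofs are in Appendix A.

The planner works with *tuples* $(\widehat P,\epsilon,p_\ell,p)$, which consist of a discrete center, a radius, and escaped-mass bounds $0\le p_\ell\le p\le1$. Our invariant does not involve $p_\ell$.

**Definition 1 (Covering).** A tuple *covers* $P$ if $P\ge(1-p)\mu$ for some $\mu\in\mathbb B_\epsilon(\widehat P)$.

### 4.1 Learning Ambiguity Sets

*Cyclic bisection* partitions a box in $\mathbb R^e$ into $M$ cells. It performs $\lfloor\log_2M\rfloor$ full rounds of halving, cycling through the coordinates, and then a partial round if needed. Each coordinate is halved at least $\lfloor(\log_2M)/e\rfloor$ times. If the longest side of the box is $h$, every cell therefore has diameter at most
$$2\kappa hM^{-1/e}.\tag{3}$$

The learner receives $n$ pre-training samples and $N$ training samples in $\mathcal Y\subseteq\mathbb R^e$, where $\mathcal Y$ is $\mathcal X$ or $\mathcal W$. It also receives a support size $M$ and a failure probability $b\in(0,1)$. With $\alpha=b/(2M+2)$, it proceeds as follows.

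1. Bisect the bounding box $B$ of the pre-training samples into $M$ cells. Intersect them with $\mathcal Y$ to obtain $C_1,\dots,C_M$, and choose $c_i\in C_i$ (the cell's center if possible).
2. Let $Z_i$ count the training samples in $C_i$. Put $Z=\sum_iZ_i$, $q_i=Z_i/Z$ and $\widehat P=\sum_iq_i\delta_{c_i}$.
3. Set $[p_\ell,p]=I_\alpha(N-Z,N)$.
4. Set
$$\epsilon^\rho=\sup_{v,\gamma}\ \sum_{i,j}\gamma_{ij}\sup_{x\in C_i}\|x-c_j\|^\rho,\tag{4}$$
where $v$ ranges over probability vectors with all $v_i\in I_\alpha(Z_i,Z)$, and $\gamma$ ranges over maximal couplings of $v$ and $q$.

Problem (4) is the mixed integer program of [1]. Terms involving an empty cell are zero. If $Z=0$, then $p=1$ and the center and radius are immaterial; we take a point mass in $\mathcal Y$ and $\epsilon=0$.

Put $r=\sqrt{\ln(n+N)}$ and $t=\sqrt{\ln(1/\alpha)/N}$. A sequence of calls satisfies the *schedule conditions* if $n/(n+N)$ is a constant in $(0,1)$ and
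$$N\to\infty,\qquad M\to\infty,\qquad rM^{-1/e}\to0,\qquad r^\rho Mt\to0.\tag{5}$$
These are equivalent to the conditions in [1, App. B], where $r$ differs from ours by a bounded factor. Sub-Gaussianity of $P_\omega$ will be used in the form $\mathbb E\exp(\|\omega\|_\infty^2/\sigma^2)<\infty$ for some $\sigma>0$.

**Lemma 1 (Learning).** *Suppose the learner receives i.i.d. samples from $P$.*

*(a) Its output covers $P$ with probability at least $1-b$.*

*(b) Under the schedule conditions, $\epsilon\to0$ and $p\to0$ in probability, uniformly over $P\in\mathcal P(\mathcal X)$. The same convergence holds for $P=P_\omega$ if $P_\omega$ is sub-Gaussian.*

### 4.2 Propagating and Checking Ambiguity Sets

Given a state tuple $(\widehat P,\epsilon,p_\ell,p)$, a noise tuple $(\widehat P_\omega,\epsilon_\omega,p_{\omega,\ell},p_\omega)$ and a control $u$, the planner builds a *child* tuple. It first computes $f_u\#(\widehat P\otimes\widehat P_\omega)$. It then compresses this measure by bisecting the bounding box of its atoms and merging the atoms of each cell at their mean. The result is the new center $\widehat P'$. With $\epsilon_c^\rho$ denoting the transport cost of the merging, the other entries are
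$$\epsilon'=L_u(\epsilon+\epsilon_\omega)+\epsilon_c,\qquad1-p'=(1-p)(1-p_\omega),\qquad1-p_\ell'=(1-p_\ell)(1-p_{\omega,\ell}).\tag{6}$$
If $\mathcal X$ is not convex, a merged atom can leave it. Further propagation then presupposes, here as in [1], that $f_u$ extends to such atoms with the same Lipschitz constant.

A state tuple is tested through
$$\pi(\mathcal S)=(1-p_\ell)\sup_{Q\in\mathbb B_\epsilon(\widehat P)}Q(\mathcal S)+p.$$
It passes the *validity check* if $\pi(\mathcal O)\le\varepsilon_{\mathcal O}$, and the *target check* if $\pi(\mathcal X\setminus\mathcal T)\le\varepsilon_{\mathcal T}$.

**Lemma 2 (Propagation and checks).** *Let a state tuple cover $P\in\mathcal P(\mathcal X)$.*

*(a) If the noise tuple covers $P_\omega$, then the child under $u$ covers $f_u\#(P\otimes P_\omega)$.*

*(b) With $R=2\epsilon+Dp^{1/\rho}$, every Borel set $\mathcal S\subseteq\mathcal X$ satisfies*
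$$P(\mathcal S)\ \le\ \pi(\mathcal S)\ \le\ p+\sup_{Q\in\mathbb B_R(P)}Q(\mathcal S).$$

### 4.3 The L2P-DR-Forest Algorithm

Fix integers $N_{\rm iter},K\ge1$, exploration probabilities $\lambda_1,\lambda_2\in[0,1)$, a weight $\zeta\in(0,1)$, and levels $\beta_s>0$ with $\sum_s\beta_s\le\beta$. Sample and support sizes are prescribed for each stage. Every node carries a controller and a tuple. Stage $s=1,2,\dots$ runs as follows.

1. *Restart node.* If $s=1$, let $\boldsymbol u$ be empty. Otherwise, pick a uniformly random tree of the forest with probability $\lambda_1$, and else the most recent tree. In that tree, pick a uniformly random node with probability $\lambda_2$, and else a node given by a heuristic. Let $\boldsymbol u$ be the controller of this node.
2. *Learning.* Roll unused data forward under $\boldsymbol u$ to obtain samples of $P^{\boldsymbol u}$. Learn a tuple from them with $b=\zeta\beta_s$ and support size $M(s)$. Together with $\boldsymbol u$, it forms the root of a new tree. Learn a noise tuple from further unused data with $b=(1-\zeta)\beta_s$.
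3. *Tree search.* Repeat the following $N_{\rm iter}$ times. Select a node of the new tree, draw $K$ fresh independent uniform controls from $\mathcal U$, and choose one of them. Append it to the node's controller and compute the child tuple, compressing with $M(s)$ cells. Add the child if it passes the validity check. If it also passes the target check, return its controller.
4. Add the tree to the forest.

In [1], the heuristic of step 1 tracks a reference trajectory, and the choices in step 3 follow RRT. Our proof applies to these and to any other measurable rules that do not inspect unused data.

#### 4.3.1 Correctness and Probabilistic Completeness

**Theorem 3 (Correctness; [1, Thm. 3]).** *Under Assumption 1, for any finite or infinite number of stages, the probability that the algorithm returns a controller violating (2) is at most $\beta$.*

Completeness requires a solution with some margin.

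**Assumption 2 (Robust feasibility).** There are $\Delta>0$ and a controller $(\tilde u_0,\dots,\tilde u_{\bar H-1})$ whose laws $\tilde P_k=P^{(\tilde u_0,\dots,\tilde u_{k-1})}$ satisfy
$$\sup_{Q\in\mathbb B_\Delta(\tilde P_k)}Q(\mathcal O)<\varepsilon_{\mathcal O}\quad\forall k\in[\bar H],\qquad\sup_{Q\in\mathbb B_\Delta(\tilde P_{\bar H})}Q(\mathcal X\setminus\mathcal T)<\varepsilon_{\mathcal T}.\tag{7}$$

Let $\tau$ be the stage at which the algorithm returns, with $\tau=\infty$ if it never does.

**Theorem 4 (Probabilistic Completeness; [1, Thm. 4], with a rate).** *Let Assumptions 1 and 2 hold, let $P_\omega$ be sub-Gaussian, and let every ball centered in $\mathcal U$ meet $\mathcal U$ in positive Lebesgue measure. Run the algorithm on infinite data sequences, with no limit on the number of stages and with $\lambda_1,\lambda_2\in(0,1)$. Suppose that the root calls and the noise calls both satisfy the schedule conditions.*

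*Then $\tau<\infty$ almost surely, and the returned controller satisfies (2) with probability at least $1-\beta$. Moreover, $\Pr(\tau\ge s)=O(s^{-c})$ for some $c>0$.*

The idea is that the root of the first tree carries the empty controller and remains available forever. Selecting it at stage $s$ costs a factor of order $1/s$. From then on, the next node we need always lies in the most recent tree, so each further step costs only a constant factor.

## 5 Limitations

The exponent $c$ depends on the instance and can be extremely small, so it is not a practical estimate of running time. Our argument uses $\lambda_1<1$. This is a hypothesis of [1, Thm. 4], although the proof given there does not need it. As in [1], the radius (4) and the bound $\pi$ are taken to be computed exactly.

## 6 Conclusion

Under the hypotheses of [1], the guarantees of L2P-DR-Forest follow from the behavior of the learner, one inequality between measures, and one favorable run of $\bar H$ stages. About the forest built before that run, the proof uses only its size and the presence of its first root.

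## Appendix A. Proofs

### A.1 Proof of Lemma 1

(a) Condition on the pre-training samples. If $Z=0$, then $p=1$ and covering is automatic, so we may assume $P(B)>0$. Put $\mu=P|_B$ and $v_i=\mu(C_i)$. Then $N-Z\sim\mathrm{Bin}(N,1-P(B))$ and, given $Z$, each $Z_i\sim\mathrm{Bin}(Z,v_i)$. Hence, except with probability $2\alpha(M+1)=b$, either $Z=0$ or all $M+1$ intervals contain their parameters.

In the latter case $P\ge P(B)\mu\ge(1-p)\mu$, and any maximal coupling $\gamma$ of $v$ and $q$ is feasible in (4). The measure $\sum_{\gamma_{ij}>0}\gamma_{ij}\,P|_{C_i}\otimes\delta_{c_j}$ couples $\mu$ with $\widehat P$ at cost at most $\epsilon^\rho$. Thus $\mu\in\mathbb B_\epsilon(\widehat P)$.

(b) A training sample lies outside $B$ only if, in some coordinate, it is the strict maximum or strict minimum among itself and the $n$ pre-training samples. By symmetry, $\mathbb E[1-Z/N]\le2e/(n+1)$. So $Z/N\to1$ in probability, uniformly in $P$.

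When $Z\ge N/2$, (1) places every interval within $t$ of its empirical frequency. Every feasible $\gamma$ then has off-diagonal mass at most $Mt$. With $h$ the longest side of $B$, (3) gives
$$p\le1-Z/N+t,\qquad\epsilon^\rho\le(2\kappa hM^{-1/e})^\rho+(\kappa h)^\rho Mt.$$
By (5), it remains to show that $h$ is at most a constant multiple of $r$ with probability tending to one. On the bounded set $\mathcal X$ this holds deterministically. For the noise, Markov's inequality gives $\Pr(\|\omega\|_\infty>\sqrt2\,\sigma r)=O((n+N)^{-2})$, and a union bound over the $n$ pre-training samples finishes the proof. ∎

### A.2 Proof of Lemma 2

(a) Let $\mu$ and $\mu_\omega$ witness the two coverings. Multiplying the two inequalities and pushing forward gives
$$f_u\#(P\otimes P_\omega)\ge(1-p')\mu',\qquad\text{where }\mu'=f_u\#(\mu\otimes\mu_\omega).$$
Couple $\mu$ with $\widehat P$ and, independently, $\mu_\omega$ with $\widehat P_\omega$, both optimally. By the Lipschitz bound and Minkowski's inequality, $\mu'$ is within $L_u(\epsilon+\epsilon_\omega)$ of $f_u\#(\widehat P\otimes\widehat P_\omega)$. It is therefore within $\epsilon'$ of $\widehat P'$.

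(b) The measure $P-(1-p)\mu$ is nonnegative and has mass $p$. Hence $P(\mathcal S)\le(1-p)\mu(\mathcal S)+p\le\pi(\mathcal S)$.

For the same reason, we can transport $P$ to $\mu$ by leaving $(1-p)\mu$ in place and moving mass $p$ a distance at most $D$. Thus $\mathbb W(P,\mu)\le Dp^{1/\rho}$. The triangle inequality gives $\mathbb B_\epsilon(\widehat P)\subseteq\mathbb B_R(P)$, and the upper bound follows. ∎

### A.3 Proof of Theorem 3

We regard finite datasets as initial segments of infinite ones. Condition on the run up to and including the choice of $\boldsymbol u$ at stage $s$. This history, including the amount of data consumed, depends only on the consumed data and the planner's own draws. The unused data are therefore still i.i.d., and Lemma 1 applies conditionally to both calls of the stage. By part (a) and a union bound, all learned tuples cover their distributions with probability at least $1-\sum_s\beta_s\ge1-\beta$.

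On this event, Lemma 2(a) shows inductively that every node with controller $\boldsymbol u$ covers $P^{\boldsymbol u}$. Each root has the empty controller or that of an earlier node. So every nonempty prefix of a returned controller belongs to a node that passed the validity check, and the last node also passed the target check. The first inequality of Lemma 2(b) gives (2). ∎

### A.4 Proof of Theorem 4

By Theorem 3, it suffices to prove the tail bound.

*Step 1: accurate stages accept controllers near the feasible one.* For $\delta>0$, call a stage *accurate* if:

- both learned tuples cover their distributions and have $\epsilon,p\le\delta$;
- $\epsilon_c\le\delta$ for every possible child of the root.

In an accurate stage, consider a child of the root whose controller $\boldsymbol u$ has length $k\le\bar H$ and satisfies $\|u_j-\tilde u_j\|\le\delta$ for all $j<k$. This child covers $P^{\boldsymbol u}$, and (6) gives $\epsilon'\le(2L+1)\delta$ and $p'\le2\delta$. Driving both controllers with the same initial state and noise gives $\mathbb W(P^{\boldsymbol u},\tilde P_k)\le(L+\dots+L^{\bar H})\delta$. By Lemma 2(b),
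$$\pi(\mathcal S)\le2\delta+\sup_{Q\in\mathbb B_{R(\delta)}(\tilde P_k)}Q(\mathcal S),\qquad R(\delta)=(4L+2)\delta+D(2\delta)^{1/\rho}+(L+\dots+L^{\bar H})\delta.$$
Fix $\delta$ so small that $R(\delta)\le\Delta$ and $2\delta$ is below the slack in each of the $\bar H+1$ inequalities (7). Every such child then passes the validity check, and it also passes the target check if $k=\bar H$.

Before compression, a child of the root has its atoms in $\mathcal X$, so (3) gives $\epsilon_c=O(M(s)^{-1/d})\to0$. Also $\beta_s\to0$. Applying Lemma 1 conditionally, as in A.3, we find $s_0\ge2$ such that every stage $s\ge s_0$ is accurate with probability at least $\frac12$, whatever the past and the restart node.

*Step 2: a run of $\bar H$ favorable stages ends the search.* Fix $s\ge s_0$ and suppose $\tau\ge s$. For $0\le k<\bar H$, call stage $s+k$ *favorable* if the algorithm has returned before it, or if all of the following hold:

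1. It restarts at the root of the first tree if $k=0$, and at the child created in the first iteration of the previous stage if $k\ge1$.
2. It is accurate.
3. All $K$ candidate controls of its first iteration lie within $\delta$ of $\tilde u_k$.

The first iteration of a stage must expand the root, which is then the only node. By Step 1 and induction on $k$, as long as the stages are favorable and the algorithm is running, the first child of stage $s+k$ has a controller within $\delta$ of $(\tilde u_0,\dots,\tilde u_k)$ in each entry and is accepted. For $k=\bar H-1$, it also passes the target check. Hence $\bar H$ favorable stages imply $\tau<s+\bar H$.

Define the positive constants
$$\theta=\frac{\min\{\lambda_1,1-\lambda_1\}\,\lambda_2}{N_{\rm iter}+1},\qquad m=\min_{k<\bar H}\frac{\operatorname{Leb}\{u\in\mathcal U:\|u-\tilde u_k\|\le\delta\}}{\operatorname{Leb}(\mathcal U)}.$$
Condition on any past in which the earlier stages of the run were favorable and the algorithm has not returned. For $k=0$, condition 1 has probability at least $\theta/s$, since there are $s-1$ trees with at most $N_{\rm iter}+1$ nodes each. For $k\ge1$, it has probability at least $\theta$, since the required node is in the most recent tree. Conditions 2 and 3 then hold with successive conditional probabilities at least $\frac12$ and $m^K$. With $a=(\theta m^K/2)^{\bar H}$, we obtain
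$$\Pr(\tau\ge s+\bar H)\le\Big(1-\frac as\Big)\Pr(\tau\ge s)\qquad\text{for all }s\ge s_0.$$
Iterating gives
$$\Pr(\tau\ge s_0+j\bar H)\le\exp\Big(-\sum_{i=0}^{j-1}\frac a{s_0+i\bar H}\Big)\le\Big(\frac{s_0}{s_0+j\bar H}\Big)^{a/\bar H}.$$
This is the tail bound with $c=a/\bar H$. In particular, $\Pr(\tau=\infty)=0$. ∎
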